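# The Limits of Elementary Estimators: Sup-Norm Rates for Sparse Regression from $r$ Linear Functionals of the Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression with a Gaussian design of unknown covariance. The elementary estimators of Yang, Lozano and Ravikumar obtain each coefficient from one linear functional of the response. Their sup-norm bound contains a term $\|\theta^*\|_1\sqrt{\log p/n}$ that does not vanish with the noise. We let each estimated coefficient be any function of the whole design and of $r$ adaptively chosen linear functionals of the response. For unit-variance covariates with smallest covariance eigenvalue at least $\delta$, and $k$-sparse parameters with $\|\theta^*\|_2\le B$, we show that the minimax sup-norm error is

$$\sqrt{\frac{\log p}{n\delta}}\left(\sigma+\sqrt k\,\min\Big\{B,\ \sigma\sqrt{p^{k/r}-1}\Big\}\right),$$

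up to constant factors in the rate and in $r$. We assume $nrk^2\le p^{1-\gamma}$ for a fixed $\gamma>0$, $n\gtrsim k\log p/\delta$, and $\sigma\le B\le p\sigma$. The same rate holds over diagonally dominant covariances with margin $\delta$ if also $n\ge k^2\log p/\delta$. In this regime no linear initial estimator removes the $\ell_1$ term. Reaching the noise level takes order $k^2\log p$ functionals per coefficient, although one suffices when the covariance is known and $B\asymp\sigma$.

## 1. Introduction

We consider the estimation of a $k$-sparse vector $\theta^*\in\mathbb R^p$ from $n\ll p$ noisy linear observations. Yang et al. (2014) proposed replacing regularized convex programs by *elementary estimators*, which apply a design-dependent matrix to the response and threshold the result. For a covariance that is diagonally dominant with margin $\delta$, their Corollary 2 gives

$$\|\widehat\theta-\theta^*\|_\infty\lesssim\frac{\sigma+\|\theta^*\|_1}{\delta}\sqrt{\frac{\log p}{n}}.\tag{1}$$

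Their $\ell_2$ and $\ell_1$ bounds are derived from this one. For $k$ coefficients of similar size, (1) guarantees correct signs only when $n\gtrsim k^2\log p/\delta^2$, even without noise. Sufficient sample sizes quadratic in $k$ also appear in the theory of linear screening rules (Wang et al., 2015).

Existing lower bounds do not show that this loss is necessary. Garg et al. (2026) prove that a linear decoder needs $n\gtrsim k^2\log(p/k)/\log k$ to be accurate on *all* bounded sparse vectors at once. Their bad vector is chosen after the design, and this order of choice matters in sup norm (Chen et al., 2026). For a fixed parameter and an isotropic design, marginal regression already replaces $\|\theta^*\|_1$ by $\|\theta^*\|_2$.

The closest work concerns inference on a single coefficient. Cai & Guo (2017) showed that an unknown covariance costs $\sigma k\log p/n$; see also Ren et al. (2015) and Javanmard & Montanari (2018). That bound applies to all procedures, so its construction uses coefficients at the noise level. It does not grow with the signal, and it falls below the noise term of (1) once $n\ge k^2\log p$.

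This leads to the following question:

> If each coefficient may be computed from the entire design, but from only $r$ linear functionals of the response, how small can the sup-norm error be?

We answer it when $p$ is polynomially larger than $nrk^2$, under the sample-size and signal conditions of Section 2.3. At $r=1$, the factor $1/\delta$ in (1) can be lowered to $1/\sqrt\delta$ and no further, and the $\ell_1$ norm must stay. At $r=n$ we recover the term $\sigma k\log p/n$. The lower bounds fix the parameter before the design is drawn and use no computational hypothesis.

The difficulty is that the functionals may depend arbitrarily on the design and on earlier answers, so a second-moment calculation does not apply directly. We instead bound the likelihood ratio from below, simultaneously over all choices of functionals and all typical answers. The ratio is a nonnegative U-statistic in the columns of the design. The method of Janson (1990) turns its second moment into a lower tail strong enough for a union bound.

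## 2. Setup

We observe

$$y=X\theta^*+\sigma w,$$

where the rows of $X\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma)$ vectors and $w\sim N(0,I_n)$ is independent of $X$. Write $X_j$ for the $j$th column, $\|t\|_\Sigma^2=t^\top\Sigma t$, and

$$\nu=\sqrt{\log p/n}.$$

Throughout, $5\le k\le p/2$, $1\le r\le n$, and $0<\delta\le1/2$. We fix $\gamma\in(0,1)$, put $c_0=\gamma/1000$, and take $p$ larger than a constant depending on $\gamma$. Constants $C$ are universal, and constants $c>0$ depend only on $\gamma$.

### 2.1. Covariance Classes

We use two classes of covariances with unit diagonal:

$$\mathcal E(\delta)=\{\Sigma:\lambda_{\min}(\Sigma)\ge\delta\},\qquad \mathcal D(\delta)=\Big\{\Sigma:\ \sum_{j\ne i}|\Sigma_{ij}|\le1-\delta\ \text{ for all } i\Big\}.$$

The second is the diagonal dominance class of Yang et al. (2014). Gershgorin's theorem gives $\mathcal D(\delta)\subseteq\mathcal E(\delta)$, and $\lambda_{\max}(\Sigma)\le2$ on $\mathcal D(\delta)$.

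### 2.2. Estimators with $r$ Queries

An *$r$-query rule* sees $X$, selects vectors $m_1,\dots,m_r\in\mathbb R^n$ in turn, and receives the answers $m_t^\top y$. Each query, and the final output, may be any measurable and possibly randomized function of $X$ and the preceding answers. An *$r$-query estimator* runs a separate $r$-query rule for each of the $p$ coordinates. It may know $k,\delta,\sigma$ and $B$.

**Example 1.** For any matrix $M(X)$, thresholding $M(X)y$ at a preset level is a $1$-query estimator. This includes the sparse Elem-OLS and Elem-Ridge estimators and marginal regression. Group thresholding with groups of size at most $r$ is an $r$-query estimator. A procedure that selects variables using all $p$ scores and then refits may need $r=n$.

For a covariance class $\mathcal C$, let $\mathfrak M_r(\mathcal C)$ be the infimum of those $\varepsilon$ for which some $r$-query estimator satisfies

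$$\Pr\big(\|\widehat\theta-\theta^*\|_\infty>\varepsilon\big)\le1/4$$

for every $\Sigma\in\mathcal C$ and every $k$-sparse $\theta^*$ with $\|\theta^*\|_2\le B$.

### 2.3. Conditions

Each result states which of the following it uses.

**(C1)** $nrk^2\le p^{1-\gamma}$.

**(C2)** $n\ge900\,k\log p/\delta$.

**(C3)** $0<\sigma\le B\le p\sigma$.

If $k\le n$ and $p\ge n^5$, then (C1) holds for every $r$ with $\gamma=1/5$. Some condition of this kind is needed, since least squares is an unbiased $1$-query estimator when $p<n$.

### 2.4. Outline

Section 3 gives the hard example and its consequences for elementary estimators. Section 4 gives matching estimators and the minimax rate. Proofs are in the appendix.

## 3. The Hidden-Correlation Example

Let $K=k-2$, and fix $a>0$ and $\rho$ with $\rho^2\le1/2$. Let $S$ be a $K$-element subset of $\{4,\dots,p\}$. From independent $N(0,I_n)$ vectors $\xi,\xi',Z_3,\dots,Z_p$, form the columns

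$$X_1=\sqrt\delta\,\xi+\sqrt{1-\delta}\,\xi',\qquad X_2=\sqrt\delta\,\xi-\sqrt{1-\delta}\,\xi',$$

$$X_j=\rho\,\xi+\sqrt{1-\rho^2}\,Z_j\quad(j\in S),\qquad X_j=Z_j\quad\text{otherwise}.$$

The parameter is

$$\theta_1^*=\theta_2^*=-\frac{aK\rho}{2\sqrt\delta},\qquad\theta_j^*=a\quad(j\in S),\qquad\theta_j^*=0\quad\text{otherwise}.\tag{2}$$

Then $X\theta^*=a\sum_{j\in S}(X_j-\rho\xi)$, so the response is independent of $X_1$ and $X_2$. Such cancellation is the familiar obstacle to marginal regression (Genovese et al., 2012). The idea of hiding weak correlations on a random set comes from Ren et al. (2015) and Cai & Guo (2017). Here, however, $a$ may be so large that $S$ is easy to recover from the full data.

**Proposition 1.** *If $K|\rho|\le\sqrt\delta$, the covariance of this design belongs to $\mathcal D(\delta)$. If $K\rho^2\le\delta/2$, it belongs to $\mathcal E(\delta)$, and $\|\theta^*\|_2^2\le2Ka^2$.*

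### 3.1. Indistinguishability

Let $P_\rho$ be the law of $(X,y)$ when $S$ is uniformly random. Define a reference law $Q$ by keeping $X_1,X_2$ as above, setting $X_j=Z_j$ for all $j\ge3$, and drawing $y\sim N(0,vI_n)$ independently of $X$, where

$$v=\sigma^2+Ka^2(1-\rho^2).$$

**Theorem 1.** *Suppose that (C1) holds, $\sigma>0$, and*

$$\rho^2\le\min\{1/2,\ c_0\nu^2\},\qquad Ka^2\le\sigma^2\min\{p^2,\ p^{c_0K/r}-1\}.\tag{3}$$

*For every $r$-query rule, the joint laws of $X$ and the answers under $P_\rho$ and under $Q$ are within total variation distance $0.06$.*

The law $Q$ is the same for $\rho$ and $-\rho$, whereas $\theta_1^*$ changes sign. No such rule can therefore determine that sign reliably.

### 3.2. Elementary Estimators

For a linear initial estimator, we can allow any noise level and any tuning. Consider $\eta(M(X)y)$, where a nondecreasing function $\eta$ acts coordinatewise. This covers soft and hard thresholding. The next result holds simultaneously for all $\eta$, so the threshold may be chosen by cross-validation or by an oracle that knows $\theta^*$.

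**Corollary 1.** *Suppose that (C1) holds with $r=1$. Fix $\sigma\ge0$, $a>0$, and a measurable map $M:\mathbb R^{n\times p}\to\mathbb R^{p\times n}$.*

*(a) If $n\ge k^2\log p/\delta$, there are $\Sigma\in\mathcal D(\delta)$ and a $k$-sparse $\theta^*$ with $\|\theta^*\|_\infty=a$ and $\|\theta^*\|_1\ge(k-2)a$ such that, with probability at least $0.4$,*

$$\inf_{\eta\ \mathrm{nondecreasing}}\|\eta(M(X)y)-\theta^*\|_\infty\ge c\,\|\theta^*\|_1\sqrt{\frac{\log p}{n\delta}}.$$

*(b) If $n\le c_0k^2\log p/(4\delta)$, there are $\Sigma\in\mathcal D(\delta)$ and a $k$-sparse $\theta^*$ with nonzero entries in $\{a/2,a\}$ such that, with probability at least $0.4$, no nondecreasing $\eta$ gives $\operatorname{sign}\eta(M(X)y)=\operatorname{sign}\theta^*$.*

The vector in (a) has $k-2$ equal entries, so the $\ell_1$ norm in (1) cannot be replaced by an $\ell_q$ norm for any fixed $q>1$. Part (b) includes the noiseless case, in which $2k$ observations determine $\theta^*$ almost surely.

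## 4. Matching Estimators

The upper bounds use the debiasing method of Zhang & Zhang (2014) and Javanmard & Montanari (2014). Let $m_j$ be the vector $m$ of least Euclidean norm satisfying

$$\|X^\top m-e_j\|_\infty\le15\nu/\sqrt\delta,\tag{4}$$

$$|\langle X^\top m-e_j,\Delta\rangle|\le30\nu\sqrt{k/\delta}\;\|X\Delta\|_2/\sqrt n\quad\text{for all $2k$-sparse }\Delta.\tag{5}$$

Set $m_j=0$ if there is no such vector. Given a pilot estimate $\widetilde\theta$, define

$$\widehat\theta_j=\widetilde\theta_j+m_j^\top(y-X\widetilde\theta).\tag{6}$$

If the pilot uses only the first $r-1$ responses, (6) is an $r$-query estimator.

### 4.1. Error Bounds

**Theorem 2.** *Suppose that (C2) holds, $\Sigma\in\mathcal E(\delta)$, and $\theta^*$ is $k$-sparse. Each of the following holds with probability at least $1-C/p$.*

*(a) With $\widetilde\theta=0$, and even if (5) is dropped,*

$$\|\widehat\theta-\theta^*\|_\infty\le\frac{\nu}{\sqrt\delta}\big(4\sigma+15\|\theta^*\|_1\big).$$

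*(b) If $r>4k$ and $\widetilde\theta$ is a best $k$-sparse least squares fit to the first $r-1$ observations,*

$$\|\widehat\theta-\theta^*\|_\infty\le\frac{C\sigma\nu}{\sqrt\delta}\Big(1+\sqrt{k\,(p^{26k/r}-1)}\Big).$$

*(c) If $\Sigma$ is known, the $1$-query estimator $\Sigma^{-1}X^\top y/n$ has sup-norm error at most $\nu(4\sigma+15\|\theta^*\|_\Sigma)/\sqrt\delta$.*

Part (a) is essentially the analysis of Javanmard & Montanari (2014) with a zero pilot, and requires only quadratic programs. It also shows that Corollary 1(b) is sharp. If the nonzero magnitudes lie in $[a/2,a]$ and $\sigma\le ka$, thresholding at $a/4$ recovers all signs once $n\ge Ck^2\log p/\delta$. We make no claim of computational efficiency for part (b).

### 4.2. The Minimax Rate

For $\kappa>0$, put

$$\psi(\kappa)=\sqrt{\frac{\log p}{n\delta}}\left(\sigma+\sqrt k\,\min\Big\{B,\ \sigma\sqrt{p^{\kappa k/r}-1}\Big\}\right).$$

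**Theorem 3.** *Under (C1)–(C3),*

$$c\,\psi(c_0/2)\ \le\ \mathfrak M_r(\mathcal E(\delta))\ \le\ C\,\psi(26).$$

*If also $n\ge k^2\log p/\delta$, the same bounds hold for $\mathfrak M_r(\mathcal D(\delta))$.*

In the following ranges, the two sides agree up to a constant factor.

| Queries per coefficient | Minimax sup-norm error |
|---|---|
| $r\le c\,k\log p/\log(1+B^2/\sigma^2)$ | $B\sqrt{k\log p/(n\delta)}$ |
| $k\log p\le r\le k^2\log p$ | $\sigma k\log p/\sqrt{nr\delta}$ |
| $r\ge k^2\log p$ | $\sigma\sqrt{\log p/(n\delta)}$ |

In the first range, extra queries give no improvement in order over a single one. The estimators of Theorem 2 are nonadaptive, so adaptivity gains at most constant factors in the error and in $r$.

The theorem also isolates the cost of not knowing $\Sigma$. Take $B=\sigma$ and the class $\mathcal D(\delta)$. With $\Sigma$ known, one query gives error $C\sigma\nu/\sqrt\delta$. With $\Sigma$ unknown, error $A\sigma\nu/\sqrt\delta$ for $A\le c\sqrt k$ requires $r\ge ck^2\log p/A^2$, by Theorem 3 and $e^x-1\ge x$.

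Our lower bounds concern the sup norm. They limit the threshold level admissible in Theorem 2 of Yang et al. (2014), and hence the $\ell_2$ and $\ell_1$ guarantees obtainable through that theorem. They do not determine the best possible error in those two norms, or the rate when (C1) fails.

# Appendix

## A. Useful Lemmas

The first lemma is a form of Janson's inequality. Lower tails of this type for Poisson U-statistics appear in Bachmann & Peccati (2016). We prove the version needed here.

**Lemma 1.** *Let $x_1,x_2,\dots$ be i.i.d. random vectors, and let $N\sim\mathrm{Poisson}(\beta)$ be independent of them. Let $f\ge0$ be symmetric in $K$ arguments, with $\mathbb Ef(x_1,\dots,x_K)=1$. Suppose that*

$$A_h:=\mathbb E\big[(\mathbb E[f\mid x_1,\dots,x_h])^2\big]\le A^h\qquad(1\le h\le K),$$

*where $K^2A\le\beta$. Then $F=K!\,\beta^{-K}\sum_{S\subseteq[N],\,|S|=K}f(x_S)$ satisfies, for $\varepsilon>0$,*

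$$\Pr(F\le1-\varepsilon)\le\exp\Big(-\frac{\varepsilon^2\beta}{4K^2A}\Big).$$

*Proof.* The points $x_1,\dots,x_N$ form a Poisson process. Let $x'$ consist of $K$ fresh independent points. Adding them changes $F$ to $F+H$, where $H$ collects the terms that use at least one point of $x'$. For fixed $x'$, both $F$ and $H$ are increasing functions of the process.

Put $\Psi(t)=\mathbb Ee^{-tF}$ for $t\ge0$. The multivariate Mecke equation (Last & Penrose, 2017, Theorem 4.4) gives

$$-\Psi'(t)=\mathbb E[Fe^{-tF}]=\mathbb E[f(x')e^{-tF}e^{-tH}].$$

By the Harris–FKG inequality (ibid., Theorem 20.4), bounded decreasing functions of a Poisson process are nonnegatively correlated. Apply this given $x'$, and use $e^{-tH}\ge1-tH$. We obtain

$$-\Psi'(t)\ge\Psi(t)(1-tD),\qquad D=\mathbb E[f(x')H].$$

Sort the terms of $H$ by the number $h$ of points taken from $x'$. Since $\mathbb E\binom N{K-h}=\beta^{K-h}/(K-h)!$,

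$$D=\sum_{h=1}^K\binom Kh\frac{K!}{(K-h)!\,\beta^h}A_h\le e^{K^2A/\beta}-1\le\frac{2K^2A}{\beta}.$$

Integration gives $\log\Psi(t)\le-t+t^2D/2$. Markov's inequality with $t=\varepsilon/D$ bounds the probability by $e^{-\varepsilon^2/(2D)}$. ∎

**Lemma 2.** *Let $G$ be an $m\times d$ standard Gaussian matrix with $m\ge d$.*

*(a) (Davidson & Szarek, 2001.) With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt d+t$ of $\sqrt m$.*

*(b) (Chen & Dongarra, 2005; see Halko et al., 2011, Proposition A.3.) If $d\ge2$ and $b=m-d+1$, then $\Pr(s_{\min}(G)\le\varepsilon\sqrt m)\le(e\varepsilon m/b)^b$ for every $\varepsilon>0$.*

## B. Proof of Proposition 1

All variances equal one. Suppose that $K|\rho|\le\sqrt\delta$. In rows 1 and 2, the absolute off-diagonal entries sum to $1-2\delta+K\sqrt\delta|\rho|\le1-\delta$. In a row indexed by $S$, they sum to

$$2\sqrt\delta|\rho|+(K-1)\rho^2\le3\delta/K\le1-\delta.$$

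In all other rows they vanish.

Now suppose that $K\rho^2\le\delta/2$. For $t\in\mathbb R^p$, put $g=\rho\sum_{j\in S}t_j$. Then

$$\|t\|_\Sigma^2=\big(\sqrt\delta(t_1+t_2)+g\big)^2+(1-\delta)(t_1-t_2)^2+(1-\rho^2)\|t_S\|_2^2+\sum_{j\ge3,\,j\notin S}t_j^2.$$

The first square is at least $\delta(t_1+t_2)^2/2-g^2$, and $g^2\le K\rho^2\|t_S\|_2^2$. Since $1-(K+1)\rho^2\ge\delta$, the total is at least $\delta\|t\|_2^2$. Finally, $\|\theta^*\|_2^2=Ka^2(1+K\rho^2/(2\delta))\le2Ka^2$. ∎

## C. Proof of Theorem 1

Condition on the random seed of the rule. By Gram–Schmidt, we may assume that it makes exactly $r$ orthonormal queries, since a redundant query can be replaced by a new direction. Rescale $y$, $a$ and $\sigma$ so that $v=1$. Then (3) implies

$$Ka^2\le2,\qquad\sigma^{-2}\le1+p^2,\qquad r\log\sigma^{-2}\le c_0K\log p.\tag{7}$$

Let $q=p-3$, and let $\phi_b$ be the density of $N(0,bI_r)$.

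**Step 1: the likelihood ratio.** Write $u\in\mathbb R^r$ for the answers and $U(X,u)\in\mathbb R^{n\times r}$ for the matrix of queries. Its $t$th column $m_t$ depends only on $X$ and $u_1,\dots,u_{t-1}$. The vector $\xi=(X_1+X_2)/(2\sqrt\delta)$ is a function of $X$.

Under $P_\rho$, condition on $X$ and $S$, and put $\mu_S=a\sum_{j\in S}(X_j-\rho\xi)$. Given the first $t-1$ answers, the component of $w$ orthogonal to the earlier queries is still standard Gaussian. Hence $u_t$ is conditionally $N(m_t^\top\mu_S,\sigma^2)$, and $u$ has density

$$\phi_{\sigma^2}\big(u-U(X,u)^\top\mu_S\big).$$

Under $Q$, the same argument shows that $u$ has density $\phi_1(u)$ given $X$.

Let $\ell$ be the density of $N(\rho\xi,(1-\rho^2)I_n)$ relative to $N(0,I_n)$. For any $U$ with orthonormal columns and any $u$, define

$$f_{U,u}(x_1,\dots,x_K)=\prod_{i=1}^K\ell(x_i)\cdot\frac{\phi_{\sigma^2}\big(u-aU^\top\sum_i(x_i-\rho\xi)\big)}{\phi_1(u)},\qquad L(U,u)=\binom qK^{-1}\sum_Sf_{U,u}(X_S).$$

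The likelihood ratio of $(X,u)$ is $L(U(X,u),u)$. We will bound $L$ from below on the whole set

$$\mathcal T=\{(U,u):U^\top U=I_r,\ \|u\|_2^2\le100r\}.$$

From now on, probabilities are taken under $Q$.

**Step 2: overlap moments.** Fix $(U,u)\in\mathcal T$ and $\xi$ with $\|\xi\|_2^2\le100n$. Let the $x_i$ be standard Gaussian, and write $f=f_{U,u}$. Weighting by $\ell$ gives $x_i-\rho\xi$ the law $N(0,(1-\rho^2)I_n)$. Gaussian convolution therefore yields $\mathbb Ef=1$ and

$$\mathbb E[f\mid x_1,\dots,x_h]=\prod_{i\le h}\ell(x_i)\cdot\frac{\phi_{1-\alpha}(u-W)}{\phi_1(u)},$$

where

$$\alpha=ha^2(1-\rho^2)=\frac hK(1-\sigma^2),\qquad W=aU^\top\sum_{i\le h}(x_i-\rho\xi).$$

Completing the square gives

$$\mathbb E\ell^2=(1-\rho^4)^{-n/2}\exp\Big(\frac{\rho^2\|\xi\|_2^2}{1+\rho^2}\Big)\le e^{101n\rho^2}.\tag{8}$$

It also shows that weighting by $\ell^2/\mathbb E\ell^2$ gives $x_i-\rho\xi$ the law $N(\rho s\xi,sI_n)$, where $s=(1-\rho^2)/(1+\rho^2)$. Denote expectation under this weighting by $\mathbb E'$. Under it, $W\sim N(\mu,\tau I_r)$ with

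$$\tau=ha^2s\le\alpha,\qquad\mu=ah\rho s\,U^\top\xi,\qquad\|\mu\|_2^2\le100\,\alpha hn\rho^2.$$

Another Gaussian integral gives

$$\mathbb E'\frac{\phi_{1-\alpha}(u-W)^2}{\phi_1(u)^2}=(1-\alpha)^{-r}\Big(1+\frac{2\tau}{1-\alpha}\Big)^{-r/2}\exp\Big(\|u\|_2^2-\frac{\|u-\mu\|_2^2}{1-\alpha+2\tau}\Big).$$

We have $1-\alpha+2\tau\le1+\alpha$ and $\|u-\mu\|_2^2\ge(1-\alpha)\|u\|_2^2-\|\mu\|_2^2/\alpha$. The last display is thus at most

$$(1-\alpha)^{-r}\exp\big(2\alpha\|u\|_2^2+\|\mu\|_2^2/\alpha\big).\tag{9}$$

By convexity, $\alpha\le-\log(1-\alpha)\le(h/K)\log\sigma^{-2}$. Combining (7), (8) and (9),

$$\log A_h\le201\,hn\rho^2+201\,\frac{hr}{K}\log\sigma^{-2}\le402\,c_0h\log p.$$

Hence $A_h\le A^h$ with $A=p^{\gamma/2}$.

**Step 3: the lower tail at one point.** Extend $X_4,\dots,X_p$ to an infinite i.i.d. sequence. Draw an independent $N\sim\mathrm{Poisson}(\beta)$, where $\beta=q(1-1/(100K))\ge p/2$. By (C1), $\beta/(K^2A)\ge nrp^{\gamma/2}/2\ge1$. Let $F_{U,u}$ be the statistic of Lemma 1 for the kernel $f_{U,u}$. Whenever $\|\xi\|_2^2\le100n$,

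$$\Pr(F_{U,u}\le0.99\mid\xi)\le\exp\big(-nrp^{\gamma/2}/80000\big).\tag{10}$$

Chebyshev's inequality gives $\Pr(N>q)\le10^4K^2/q=o(1)$. On $\{N\le q\}$, nonnegativity of the kernel implies, for every $(U,u)$,

$$L(U,u)\ge(\beta/q)^KF_{U,u}\ge0.99\,F_{U,u}.\tag{11}$$

**Step 4: all points at once.** The set $\mathcal T$ lies in a Euclidean ball of radius $11\sqrt r$ in dimension $nr+r$. It therefore contains a $p^{-5}$-net of size at most $p^{12nr}$. By (10), (11) and a union bound, $L\ge0.98$ on the net, except with probability $0.01+o(1)$. The term $0.01$ accounts for $\|\xi\|_2^2>100n$.

Markov's inequality gives $\|X\|_F\le p$ except with probability $n/p=o(1)$. On these events,

$$\|\mu_S\|_2\le\sqrt2\,p+10\sqrt{Kn}\le2p$$

for every $S$. Also $\|u\|_2\le p$ on $\mathcal T$. Up to terms not involving $(U,u)$,

$$\log f_{U,u}(X_S)=-\frac{\|u-U^\top\mu_S\|_2^2}{2\sigma^2}+\frac{\|u\|_2^2}{2}.$$

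By (7), this function is $20p^4$-Lipschitz on $\mathcal T$. Moving to the nearest net point changes each summand of $L$ by a factor of at most $e^{20/p}$. Thus $L\ge0.97$ throughout $\mathcal T$.

Finally, the actual answers satisfy $\|u\|_2^2\le100r$ with probability at least $0.99$. All the $o(1)$ terms tend to zero at a rate depending only on $\gamma$. For large $p$, the actual likelihood ratio is therefore at least $0.97$ with probability at least $0.97$. The total variation distance equals $\mathbb E_Q(1-L)_+\le0.06$. ∎

## D. Proof of Corollary 1

Take $\rho=-\sqrt{c_0}\,\nu$ in part (a) and $\rho=-\sqrt\delta/K$ in part (b). Since $k/2\le K\le k$, both choices satisfy $\rho^2\le\min\{1/2,c_0\nu^2\}$ and $K|\rho|\le\sqrt\delta$. Thus $\Sigma\in\mathcal D(\delta)$, $0<\theta_1^*\le a/2$, and $\theta_3^*=0$.

Write $\bar\theta=M(X)y$. Let $m(X)$ be the unit vector along the first row of $M(X)$ minus its third row, or a fixed unit vector if these rows agree. Then $\bar\theta_1>\bar\theta_3$ implies $m^\top y>0$.

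Put $\sigma_0^2=Ka^2/(p^{c_0}-1)$. If $\sigma\ge\sigma_0$, Theorem 1 applies with $r=1$. Under $Q$ the answer is a centered Gaussian, so $P_\rho(m^\top y>0)\le0.56$.

If $\sigma<\sigma_0$, add independent Gaussian noise to $y$ to obtain a response $y'$ with noise level $\sigma_0$. Its variance parameter satisfies $v\ge Ka^2/2$, so $\sigma_0/\sqrt v=o(1)$. Put $t=(\sigma_0\sqrt v)^{1/2}$. Theorem 1 applied to $y'$ gives

$$P_\rho(m^\top y>0)\le P_\rho(m^\top y'>-t)+\Pr\big(|m^\top(y'-y)|\ge t\big)\le0.56+o(1).$$

In either case, some fixed $S$ has $\Pr(\bar\theta_1\le\bar\theta_3)\ge0.4$. On this event, every nondecreasing $\eta$ gives $\eta(\bar\theta_1)\le\eta(\bar\theta_3)$. The signs are then incorrect, and the sup-norm error is at least $\theta_1^*/2$.

For (a), use $\theta_1^*=aK\sqrt{c_0}\,\nu/(2\sqrt\delta)$ and $Ka\le\|\theta^*\|_1\le2Ka$. For (b), note that $\theta_1^*=\theta_2^*=a/2$. ∎

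## E. Proof of Theorem 2

Write $X=G\Sigma^{1/2}$ and $E=G^\top G/n-I$. For an index $j$ and a set $T$ of size $1\le s\le2k$, consider the subspace spanned by $\Sigma^{-1/2}e_j$ and the vectors $\Sigma^{1/2}e_i$, $i\in T$. Apply Lemma 2(a) with $t^2=2(s+3)\log p$ and take a union bound. With probability at least $1-4/p$, the compression of $E$ to each such subspace has norm at most $15\sqrt s\,\nu$. By (C2), this is at most $1/2$. In particular,

$$\tfrac12\|\Delta\|_\Sigma^2\le\|X\Delta\|_2^2/n\le\tfrac32\|\Delta\|_\Sigma^2\qquad\text{for all $2k$-sparse }\Delta.\tag{12}$$

The vector $m_j^*=X\Sigma^{-1}e_j/n$ satisfies

$$\langle X^\top m_j^*-e_j,\Delta\rangle=(\Sigma^{-1/2}e_j)^\top E\,\Sigma^{1/2}\Delta.\tag{13}$$

Since $\|\Sigma^{-1/2}e_j\|_2\le\delta^{-1/2}$, this vector satisfies (4) and (5) and has norm at most $2/\sqrt{n\delta}$. The same norm bound then holds for $m_j$. As $m_j$ depends only on $X$,

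$$\max_j|m_j^\top w|\le4\nu/\sqrt\delta\tag{14}$$

except with probability $2/p$. The error of (6) is

$$\widehat\theta_j-\theta_j^*=\langle X^\top m_j-e_j,\theta^*-\widetilde\theta\rangle+\sigma m_j^\top w.\tag{15}$$

Part (a) follows from (4), (14) and Hölder's inequality. For part (c), use $m_j^*$ in (14) and (15) with $\widetilde\theta=0$. Bound (13) by applying Lemma 2(a), as above with $s=1$, to the $p$ subspaces spanned by $\Sigma^{-1/2}e_j$ and $\Sigma^{1/2}\theta^*$.

For part (b), we need a bound on the pilot that remains valid below $k\log p$ observations, a regime studied by Verzelen (2012). Put $r'=r-1\ge4k$ and $\Delta=\widetilde\theta-\theta^*$. Let $X',w'$ consist of the first $r'$ rows of $X,w$, and let $\Pi_T$ project onto the span of the columns $X'_T$. Optimality of the pilot gives $\|X'\Delta\|_2^2\le2\sigma\langle w',X'\Delta\rangle$. Gaussian concentration and a union bound then give, except with probability $p^{-k}$,

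$$\|X'\Delta\|_2\le2\sigma\max_{|T|=2k}\|\Pi_Tw'\|_2\le8\sigma\sqrt{k\log p}.$$

Apply Lemma 2(b) to each $X'_T\Sigma_{TT}^{-1/2}$, with $2e\varepsilon=p^{-6k/r'}$. Since $r'-2k+1\ge r'/2$, each failure probability is at most $p^{-3k}$. Except with probability $p^{-k}$, we thus have $\|X'\Delta\|_2\ge\varepsilon\sqrt{r'}\|\Delta\|_\Sigma$. Setting $x=k\log p/r'$ gives

$$\|\Delta\|_\Sigma^2\le C\sigma^2xe^{12x}\le C\sigma^2(e^{13x}-1)\le C\sigma^2(p^{26k/r}-1).$$

Substitute this into (15), using (5), (12) and (14). ∎

## F. Proof of Theorem 3

**Upper bound.** Theorem 2(a) and $\|\theta^*\|_1\le\sqrt kB$ give the bound when the minimum in $\psi(26)$ equals $B$. By (C3), this is always the case for $r\le4k$. In the remaining case, use Theorem 2(b).

**Lower bound for the second term.** Use the example of Section 3 with

$$\rho=\pm\sqrt{c_0}\,\nu,\qquad Ka^2=\min\big\{B^2/2,\ \sigma^2(p^{c_0K/r}-1)\big\}.$$

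Conditions (C2) and (C3) imply (3) and $K\rho^2\le\delta/2$. By Proposition 1, $\Sigma\in\mathcal E(\delta)$ and $\|\theta^*\|_2\le B$. If $n\ge k^2\log p/\delta$, then also $\Sigma\in\mathcal D(\delta)$.

Apply Theorem 1 to the rule for the first coordinate. The laws of $\widehat\theta_1$ under the two signs of $\rho$ are within total variation distance $0.12$. Hence, for some sign and some fixed $S$, we have $\widehat\theta_1\theta_1^*\le0$ with probability at least $0.44$. On that event, (2) and $K\ge k/2$ give

$$\|\widehat\theta-\theta^*\|_\infty\ge\frac{aK|\rho|}{2\sqrt\delta}\ge c\,\nu\sqrt{\frac k\delta}\,\min\Big\{B,\ \sigma\sqrt{p^{c_0k/(2r)}-1}\Big\}.$$

**Lower bound for the first term.** Let $\Sigma\in\mathcal D(\delta)$ consist of $\lfloor p/2\rfloor$ independent pairs with correlation $-(1-\delta)$, with one further independent coordinate if $p$ is odd. Consider the parameters

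$$\theta^{(i)}=b(e_{2i-1}+e_{2i}),\qquad b=\frac{\sigma\nu}{2\sqrt\delta}.$$

By (C2) and (C3), their Euclidean norms are at most $B$. Their pairwise sup-norm distances equal $b$. The Kullback–Leibler divergence of the full data under $\theta^{(i)}$ from the data under $\theta^*=0$ is $nb^2\delta/\sigma^2=(\log p)/4$. By Fano's inequality, every estimator has error at least $b/2$ with probability at least $1/2$ at one of these parameters.

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎
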